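# A Short Proof of the Endmember Recovery Conditions for Subspace Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse unmixing explains a hyperspectral image by a few signatures taken from a known spectral library. Subspace matching pursuit (SMP), due to Shi, Tang, Duren and Jiang, searches for these signatures greedily. Their main theorem concerns normalized noisy data and a threshold of at most one. It states that, after correct selections, SMP again selects only correct signatures if the cumulative coherence is small and the residual correlation sufficiently exceeds the noise correlation. The existing proof uses mixed operator norms, a Schur complement and two Neumann series. This paper proves the theorem, with the same hypotheses and constants, from two scalar estimates. Both concern the projection of one wrongly selected signature onto the span of the endmembers. The argument also yields the companion noiseless theorem and relaxes the sufficient conditions in both cases.

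**Index Terms**

Sparse unmixing, subspace matching pursuit (SMP), greedy algorithm, cumulative coherence, exact recovery condition.

## I. INTRODUCTION

A pixel of a hyperspectral image usually records several materials at once. Sparse unmixing looks for their spectra, called endmembers, in a large library [2]. Shi, Tang, Duren and Jiang [1] introduced subspace matching pursuit (SMP) for this task and gave two recovery guarantees. Their Theorem 4.1 treats noiseless data. Their Theorem 4.2, which carries most of the analysis and which we take as the main theorem, treats noisy data after $k$ of the $P$ endmembers have been found. Its constant depends on $k$ through the cumulative coherence $\mu_1$, and obtaining this dependence is the difficult part.

Several earlier analyses bear on these results. Tropp [3] obtained the exact recovery condition for orthogonal matching pursuit (OMP) by projecting a wrong atom onto the span of the correct ones, and he handled noise by splitting off the orthogonal error. Chen and Huo [4] extended the noiseless condition to multiple measurement vectors. Tropp, Gilbert and Strauss [5] gave an iteration-dependent analysis of simultaneous OMP, on which the noisy proof in [1] is modelled. That proof compares the correct and the wrong correlations separately with the unrecovered abundances, and then eliminates the abundances.

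Shorter coherence arguments for OMP appear in [3] and [6, Ch. 5], but their correlation ratios do not improve with $k$. Soussen *et al.* [7] showed that, for noiseless OMP, only the projection coefficients on the unselected correct atoms matter. Herzet *et al.* [8], [9] bounded the sum of their moduli using restricted isometry bounds of a projected dictionary. Their bound is in terms of the mutual coherence, and [8] leaves cumulative coherence and noise for future work.

This paper bounds that sum directly by $\mu_1(P-k)/(1-\mu_1(P))$ when $\mu_1(P)<1$. The bound comes from one inequality, applied first to all endmembers and then to the unselected ones. The main theorem then follows by examining the single pixel responsible for a wrong selection. The projection idea is due to [3], and the partial sum to [7]. Isolating a diagonal Gram entry and summing over a set is a device from null space arguments for basis pursuit [10], [6, Ch. 5]. Our contribution is to combine these ideas so that the block matrix analysis is no longer needed. We know of no earlier proof of the theorem along these lines.

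Section II fixes the model. Section III describes SMP, states the theorems and compares the proofs. Section IV concludes, and the two appendices contain the complete proofs.

## II. SPARSE UNMIXING MODEL

Let $\mathbf Y\in\mathbb R^{L\times K}$ hold $K$ pixels with $L$ bands, and let $\mathbf A\in\mathbb R^{L\times m}$ be a library with columns $\mathbf A_1,\dots,\mathbf A_m$. As in the analysis of [1], every column of $\mathbf Y$ and of $\mathbf A$ has unit $l_2$ norm.

The endmembers are indexed by a set $\mathbf S_{opt}$ of size $P$, with $1\le P<m$. They form the matrix $\mathbf A_{opt}$, whose column span is denoted by $V$. The other signatures form $\mathbf A_{err}$.

Let $\mathbf Y_{opt}$ be the columnwise orthogonal projection of $\mathbf Y$ onto $V$. In [1], $\mathbf Y_{opt}$ is an optimal $P$-term approximation with columns in $V$. Such a least squares approximation equals this projection, and no further optimality is needed here.

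## III. SUBSPACE MATCHING PURSUIT (SMP)

This section recalls the selection rule, states the recovery conditions, and explains where the proof becomes simpler.

### A. Statement of Algorithm

The theorems concern the endmember selection stage of [1, Algorithm 3]. It has a threshold $t>0$ and starts from $\mathbf S=\emptyset$ and $\mathbf R=\mathbf Y$. One iteration consists of three steps.

1. For each pixel, with residual column $\mathbf r$, choose an index $j$ maximizing $|\langle\mathbf A_j,\mathbf r\rangle|$ over the library. Call $j$ the *candidate* of the pixel and the maximum its *score*.
2. Add to $\mathbf S$ the candidate of every pixel whose score is at least $t$. Also add the candidate of one pixel with the largest score.
3. Set $\mathbf R=\mathbf Y-\mathbf Y_{rec}$, where $\mathbf Y_{rec}$ is the columnwise orthogonal projection of $\mathbf Y$ onto $\operatorname{span}\{\mathbf A_i:i\in\mathbf S\}$.

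Ties may be broken arbitrarily.

### B. Theoretical Analysis

*Definition 3.1:* The cumulative coherence [3] is given by $\mu_1(0)=0$ and

$$\mu_1(n)=\max_{|\Omega|=n}\ \max_{j\notin\Omega}\ \sum_{i\in\Omega}|\langle\mathbf A_i,\mathbf A_j\rangle|,\qquad 1\le n<m.$$

Enlarging $\Omega$ shows that $\mu_1$ is nondecreasing. Splitting $\Omega$ into two parts shows that

$$\mu_1(P)\le\mu_1(k)+\mu_1(P-k),\qquad 0\le k\le P. \tag{1}$$

*Definition 3.2:* Writing $\|\cdot\|_{1,\infty}$ for the largest absolute entry of a matrix, put

$$g=\|\mathbf A_{opt}^T\mathbf R\|_{1,\infty},\qquad \varepsilon=\|\mathbf A_{err}^T(\mathbf Y-\mathbf Y_{opt})\|_{1,\infty}.$$

We begin with noiseless data.

*Theorem 3.1:* Let $\mathbf Y=\mathbf A_{opt}\mathbf X$, where $\mathbf A_{opt}$ has independent columns and $\mathbf X$ has no zero row. Suppose that

$$\max_{j\notin\mathbf S_{opt}}\|\mathbf A_{opt}^{\dagger}\mathbf A_j\|_1<1, \tag{2}$$

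where $\mathbf A_{opt}^{\dagger}=(\mathbf A_{opt}^T\mathbf A_{opt})^{-1}\mathbf A_{opt}^T$. Then, for every $t>0$, SMP run until its residual vanishes stops with $\mathbf S=\mathbf S_{opt}$ after at most $P$ iterations.

Appendix A gives the proof. This contains [1, Theorem 4.1], which requires the maximum in (2) to be below $t\le1$. The other assumptions spell out the conventions of that theorem: the formula for the pseudoinverse is defined, every endmember occurs in the scene, and the algorithm is not stopped early.

The next statement is the main theorem, [1, Theorem 4.2].

*Theorem 3.2:* Let $0<t\le1$, and suppose that the current support satisfies $\mathbf S\subseteq\mathbf S_{opt}$ and $|\mathbf S|=k$. Assume that

$$\mu_1(P)<\frac{t}{1+t},\qquad M(k):=\frac{\mu_1(P-k)}{1-\mu_1(k)}<\frac{t}{1+t}.$$

If

$$\Big(t-\frac{M(k)}{1-M(k)}\Big)\,g>\varepsilon, \tag{3}$$

then the next iteration selects only indices in $\mathbf S_{opt}$.

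Appendix B gives the proof. It passes through the following criterion, whose hypotheses are implied by those of Theorem 3.2.

*Corollary 3.1:* Let $t>0$, $\mathbf S\subseteq\mathbf S_{opt}$ and $|\mathbf S|=k$. If $\mu_1(P)+\mu_1(P-k)<1$ and

$$\Big(1-\frac{\mu_1(P-k)}{1-\mu_1(P)}\Big)\min\{t,g\}>\varepsilon, \tag{4}$$

then the next iteration selects only indices in $\mathbf S_{opt}$.

Thus, in both the noiseless and the noisy case, the requirement on the library can be made independent of the threshold.

### C. Comparison of the Proofs

The proof of the main theorem in [1] splits the endmember and abundance matrices into selected and unselected blocks. One Neumann series controls the inverse Gram matrix of the selected block. A second controls the inverse of its Schur complement. Auxiliary operator norm lemmas turn these estimates into an upper and a lower correlation bound.

The proof below uses no abundances, matrix inverses, operator norm inequalities or series. Lemma A.1 compares the wrong correlation directly with the correct ones, so no lower bound in terms of the abundances is required. Lemma B.1 supplies the dependence on $k$ by summing the normal equations. Both lemmas use only orthogonality and the triangle inequality, and no external recovery result is invoked.

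The simplification lies in the noisy theorem. For the noiseless theorem, the argument is that of Tropp [3], applied to one pixel.

## IV. CONCLUSION

Both recovery theorems for SMP follow from the projection coefficients of one wrongly selected signature. When $k$ endmembers have been found and $\mu_1(P)<1$, the coefficients on the remaining endmembers have total modulus at most $\mu_1(P-k)/(1-\mu_1(P))$. This elementary bound replaces the block matrix estimates in the proof of the main theorem, with no loss in its constants.

## APPENDIX A
## PROOF OF THEOREM 3.1

In both appendices, $T=\mathbf S_{opt}\setminus\mathbf S$. For a fixed $j\notin\mathbf S_{opt}$, choose $\mathbf c=(c_i)_{i\in\mathbf S_{opt}}$ so that $\sum_i c_i\mathbf A_i$ is the orthogonal projection of $\mathbf A_j$ onto $V$. Equivalently,

$$\langle\mathbf A_j,\mathbf v\rangle=\sum_{i\in\mathbf S_{opt}}c_i\langle\mathbf A_i,\mathbf v\rangle\qquad\text{for all }\mathbf v\in V. \tag{5}$$

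The two lemmas come from two choices of $\mathbf v$.

*Lemma A.1:* Suppose that $\mathbf S\subseteq\mathbf S_{opt}$ and that the next iteration selects $j\notin\mathbf S_{opt}$ through a pixel with score $d$. Then

$$d\ge\min\{t,g\}\qquad\text{and}\qquad d\le d\sum_{i\in T}|c_i|+\varepsilon. \tag{6}$$

*Proof:* By the selection rule, either $d\ge t$, or $d$ is the largest score and hence $d\ge g$.

Let $\mathbf r$ and $\mathbf e$ be the columns of $\mathbf R$ and $\mathbf Y-\mathbf Y_{opt}$ at this pixel. Then $\mathbf r-\mathbf e$ is a column of $\mathbf Y_{opt}-\mathbf Y_{rec}$, so it lies in $V$. Moreover, $\mathbf e\perp V$, and $\mathbf r\perp\mathbf A_i$ for $i\in\mathbf S$. Taking $\mathbf v=\mathbf r-\mathbf e$ in (5) therefore gives

$$\langle\mathbf A_j,\mathbf r\rangle=\sum_{i\in T}c_i\langle\mathbf A_i,\mathbf r\rangle+\langle\mathbf A_j,\mathbf e\rangle .$$

Since $j$ is the candidate of the pixel, $|\langle\mathbf A_i,\mathbf r\rangle|\le|\langle\mathbf A_j,\mathbf r\rangle|=d$ for all $i$. Also $|\langle\mathbf A_j,\mathbf e\rangle|\le\varepsilon$. The triangle inequality finishes the proof. □

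*Proof of Theorem 3.1:* Here $\varepsilon=0$ and $\mathbf c=\mathbf A_{opt}^{\dagger}\mathbf A_j$. Suppose that $\mathbf S\subseteq\mathbf S_{opt}$ and $\mathbf R\ne0$. The columns of $\mathbf R$ lie in $V$, so $g>0$. By (2) and (6), a wrong selection would give $0<d\le d\|\mathbf c\|_1<d$. Hence all selections are correct.

The largest score is positive and the residual is orthogonal to the selected signatures, so at least one selection is new. Thus $\mathbf R=0$ after at most $P$ iterations. At that point, independence of the columns of $\mathbf A_{opt}$ forces the rows of $\mathbf X$ indexed by $T$ to vanish. Therefore $T=\emptyset$. □

## APPENDIX B
## PROOF OF THEOREM 3.2

*Lemma B.1:* If $\mu_1(P)<1$ and $|T|=P-k$, then

$$\sum_{i\in T}|c_i|\le\gamma:=\frac{\mu_1(P-k)}{1-\mu_1(P)}. \tag{7}$$

*Proof:* For $i\in\mathbf S_{opt}$, taking $\mathbf v=\mathbf A_i$ in (5) gives

$$c_i=\langle\mathbf A_j,\mathbf A_i\rangle-\sum_{l\in\mathbf S_{opt}\setminus\{i\}}c_l\langle\mathbf A_l,\mathbf A_i\rangle .$$

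Sum the absolute values over any $\Omega\subseteq\mathbf S_{opt}$:

$$\begin{aligned}\sum_{i\in\Omega}|c_i|&\le\sum_{i\in\Omega}|\langle\mathbf A_j,\mathbf A_i\rangle|+\sum_{l\in\mathbf S_{opt}}|c_l|\sum_{i\in\Omega\setminus\{l\}}|\langle\mathbf A_l,\mathbf A_i\rangle|\\ &\le\mu_1(|\Omega|)\,(1+\|\mathbf c\|_1).\end{aligned}$$

The choice $\Omega=\mathbf S_{opt}$ yields $1+\|\mathbf c\|_1\le1/(1-\mu_1(P))$. The choice $\Omega=T$ then yields (7). □

*Proof of Theorem 3.2:* Both $\mu_1(k)$ and $\mu_1(P-k)$ are at most $\mu_1(P)<1/2$. Hence $0\le\gamma<1$, and (1) gives

$$\gamma\le\frac{\mu_1(P-k)}{1-\mu_1(k)-\mu_1(P-k)}=\frac{M(k)}{1-M(k)}.$$

If the next iteration selects a wrong index, Lemmas A.1 and B.1 give

$$\varepsilon\ge(1-\gamma)\min\{t,g\}. \tag{8}$$

Each residual column is an orthogonal projection of a unit vector, so $g\le1$. Since also $t\le1$,

$$(1-\gamma)\min\{t,g\}\ge(1-\gamma)\,tg\ge(t-\gamma)\,g\ge\Big(t-\frac{M(k)}{1-M(k)}\Big)g .$$

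Together with (8), this contradicts (3). □

*Proof of Corollary 3.1:* The derivation of (8) needs only $\mu_1(P)<1$ and $\gamma<1$. Both follow from $\mu_1(P)+\mu_1(P-k)<1$, and (8) contradicts (4). □
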